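\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\spn}{sp}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\er}{\varepsilon_r}
\newcommand{\ep}{\varepsilon_{\mathcal{P}}}

\title{Transition Slack: A Short Proof of the Value Bound\\
for Contrastive State Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TADT-CSA recommender compresses user states into a finite codebook and learns
to predict rewards and transitions from the codes. Its main theorem bounds the
resulting loss of value by a reward term, a quantization term and a transition
term, none involving the number of states. The original argument relies on
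quantization theory and on a near-optimality theorem for state abstractions. We
give a short proof that uses neither. Adding the maximum transition error to the
difference between the true and predicted code distributions gives a nonnegative
vector of fixed total mass, which we call the transition slack. The slack confines
the Bellman residual to a short interval, and one standard telescoping sum finishes
the proof. The bound obtained is smaller than the original by at least a factor
$1-\gamma$, and for the learned model it has no quantization term.
\end{abstract}

\section{Introduction}
A recommender system has too many user states to treat individually, so it often
acts on a compressed state. \citet{gao2025} learn such a compression with their
Contrastive State Abstraction (CSA) module. Their Theorem~1 states that, for a
codebook $\cC$ and maximum prediction errors $\er$ and $\ep$, the abstracted policy
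$\pi_\Theta$ satisfies
\begin{equation}\label{eq:target}
V_{\pi^*}(s)-V_{\pi_\Theta}(s)\le\frac{2}{(1-\gamma)^2}
\left(\er+\kappa I^{\frac{d+2}{2d}}|\cC|^{-\frac1d}
+\frac{\gamma\ep|\cC|}{1-\gamma}\right)\qquad\text{for all }s.
\end{equation}

Bounds of this shape are classical when the transition error is an $\ell_1$
distance between distributions on codes \citep{ravindran2004,jiang2018}. However,
$\ep$ compares the probability of a \emph{single next state} with the predicted
probability of its \emph{whole code}. The classical bounds do not apply to it as
they stand, and adding up the errors state by state would bring in the size of the
state space.

We avoid this by using only one side of the error bound. A code is at least as
likely as any one of its states, so its probability is overpredicted by at most
$\ep$. Since both distributions have mass one, nothing more is needed.

This note makes three contributions.
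\begin{itemize}
\item It proves \eqref{eq:target} from this observation and a telescoping sum. The
only outside fact used is the Bellman optimality equation of a finite Markov
decision process (MDP).
\item It strengthens \eqref{eq:target}. For the learned model, no assumption on the
embeddings or on Lipschitz continuity remains.
\item It shows that the estimate underlying the proof has optimal constants.
\end{itemize}

\section{Problem Formulation}
Let $(\cS,\cA,\cP,r,\gamma)$ be an MDP with $\cS$ finite or countable, $\cA$ finite,
$r\in[0,1]$ and $0\le\gamma<1$. A policy $\pi$ may be randomized and history
dependent, and its value is
$V_\pi(s)=\E_\pi[\sum_{t\ge0}\gamma^t r(s_t,a_t)\mid s_0=s]$. For a bounded function
$u$, write $\spn(u)=\sup u-\inf u$. The objects in \eqref{eq:target} are the
following.
\begin{itemize}
\item \textbf{Abstraction.} The map $f$ sends states to codes, and $\cC=f(\cS)$ is
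the finite set of codes in use. The true law of the next code is
$\bar\cP(s,a,c)=\sum_{s':f(s')=c}\cP(s,a,s')$.

\item \textbf{Predictors.} The reward network outputs a real number $\hat r(c,a)$,
which need not lie in $[0,1]$. The transition network outputs a probability
distribution $\hat\cP(c,a,\cdot)$ on $\cC$. Their errors are
\[
\er=\sup_{s,a}|r(s,a)-\hat r(f(s),a)|,\qquad
\ep=\sup_{s,a,s'}|\cP(s,a,s')-\hat\cP(f(s),a,f(s'))|.
\]

\item \textbf{Quantization term.} States and codes have embeddings
$\mathbf e_s,\mathbf c_c\in\mathbb R^d$, and $I=\int p^{d/(d+2)}$ for the density $p$
of the state embeddings. \citet{gao2025} take
$\kappa=(2\kappa_r+\gamma\kappa_Q)\kappa'$. Here $\kappa_r$ and $\kappa_Q$ are
Lipschitz constants of the reward and the $Q$-function in $\mathbf e_s$, and
$\kappa'$ is a covering constant, meaning that
$\|\mathbf e_s-\mathbf c_{f(s)}\|\le\kappa' I^{\frac{d+2}{2d}}|\cC|^{-\frac1d}$ for
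all $s$. By the triangle inequality,
\begin{equation}\label{eq:omega}
\omega:=\sup_{a,\ f(s)=f(x)}|r(s,a)-r(x,a)|
\le\kappa I^{\frac{d+2}{2d}}|\cC|^{-\frac1d}.
\end{equation}
\end{itemize}

The abstracted policy $\pi_\Theta$ plays at $s$ an action that is optimal at $f(s)$
in an abstract MDP $(\cC,\cA,\tilde\cP,\tilde r,\gamma)$, with ties broken
arbitrarily. \citet{gao2025} do not specify this MDP explicitly, so we treat both
natural choices.
\begin{itemize}
\item \textbf{Learned model.} Take $\tilde r=\hat r$ and $\tilde\cP=\hat\cP$. This is
the MDP determined by the parameters $\Theta$ of $f$ and the two networks.

\item \textbf{Averaged model.} For any weights $w\ge0$ that sum to one on each cell
$f^{-1}(c)$, take
\[
\tilde r(c,a)=\sum_{x:f(x)=c}w(x)r(x,a),\qquad
\tilde\cP(c,a,\cdot)=\sum_{x:f(x)=c}w(x)\bar\cP(x,a,\cdot).
\]
This is the MDP of \citet{abel2016}, whose lemma concludes the original argument.
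\end{itemize}

\section{Method}
The proof uses two objects, the transition slack and the Bellman residual. We
define them in turn and then state the result.

\subsection{Transition Slack}
Define
\[
\mu(s,a,c)=\bar\cP(s,a,c)-\hat\cP(f(s),a,c)+\ep .
\]
Any one state $s'$ with code $c$ gives
$\bar\cP(s,a,c)\ge\cP(s,a,s')\ge\hat\cP(f(s),a,c)-\ep$. Since $\bar\cP$ and $\hat\cP$
both sum to one over $c$,
\begin{equation}\label{eq:slack}
\mu\ge0,\qquad\sum_c\mu(s,a,c)=\ep|\cC|.
\end{equation}
This is our only use of the definition of $\ep$. In particular, all that follows
also holds if $\ep$ is instead defined on codes, as
$\sup_{s,a,c}|\bar\cP(s,a,c)-\hat\cP(f(s),a,c)|$.

\subsection{Bellman Residual}
Let $U:\cC\to\mathbb R$ be the optimal value function of the abstract MDP. Write
$\mu U(s,a)=\sum_c\mu(s,a,c)U(c)$, define $\bar\cP U$ and $\tilde\cP U$ likewise, and
put $Q=\tilde r+\gamma\tilde\cP U$. The Bellman optimality equation says that
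$Q(c,a)\le U(c)$, with equality for the actions played by $\pi_\Theta$. The residual
of $Q$ in the true MDP is
\[
\xi(s,a)=r(s,a)+\gamma\bar\cP U(s,a)-Q(f(s),a).
\]
A constant added to $\xi$ affects all policies equally, so we will need to bound
only $\spn(\xi)$.

\subsection{Theoretical Analysis}
The Appendix derives the following result from \eqref{eq:slack}.

\begin{theorem}\label{th:main}
For the learned model, every policy $\pi$ and every state $s$ satisfy
\begin{equation}\label{eq:main}
V_\pi(s)-V_{\pi_\Theta}(s)\le\frac{2}{1-\gamma}
\left(\er+\frac{\gamma\ep|\cC|}{1-\gamma}\right).
\end{equation}
For the averaged model, the same holds with $\omega$ in place of $\er$.
Consequently \eqref{eq:target} holds for both models.
\end{theorem}

For the learned model, then, \eqref{eq:target} holds for every codebook and every
$\kappa\ge0$. The same is true of the averaged model when $\gamma\ge1/2$, because
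then $\omega\le2\er\le\er/(1-\gamma)$. The value of $\kappa$ matters only for the
averaged model with $\gamma<1/2$.

\section{Evaluation}
We compare the proof with the existing routes to such bounds, and then test its
conclusion on two exact examples. Theorem~\ref{th:main} does not depend on this
section.

\subsection{Baselines}
The argument of \citet{gao2025} uses the quantization results of \citet{zador1982}
and \citet{graf2000}, two Lipschitz assumptions, and a three-part decomposition of
a $Q$-value difference. It also treats the approximation $\hat\cP\approx\bar\cP$ as
exact. It ends with Lemma~1 of \citet{abel2016}, whose own proof takes three claims
and two inductions. Of all this we keep only the Lipschitz constant of the reward,
and only for the averaged model.

The shortest other route that we know adapts the standard $\ell_1$ analysis
\citep{jiang2018,lobel2024}. It has three steps:
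\begin{enumerate}
\item Convert $\ep$ into a bound on $\|\bar\cP-\hat\cP\|_1$. This needs a separate
argument, since those works assume an $\ell_1$ bound.
\item Center the value function and apply H\"older's inequality.
\item Propagate the one-step error, either by two contraction estimates or by
telescoping \citep{xie2020}.
\end{enumerate}
We keep the telescoping form of the third step. The simplification is that
\eqref{eq:slack} replaces the first two.

It also gives a better constant. The $\ell_1$ error can be as large as
$2(|\cC|-1)\ep$. To see this, let $\hat\cP$ be uniform on $|\cC|-1$ singleton cells,
and let $\cP$ move mass $\ep$ from each of them to a different state of the last
cell. The $\ell_1$ route therefore gives about twice our transition term. The
factor saved is what lets us allow $\hat r\notin[0,1]$ at the cost of one line.

\subsection{Tightness}
For the learned model, the proof obtains \eqref{eq:main} from the estimate
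\begin{equation}\label{eq:sharp}
V_\pi(s)-V_{\pi_\Theta}(s)\le
\frac{1}{1-\gamma}\left(2\er+\frac{\gamma\ep|\cC|\spn(\hat r)}{1-\gamma}\right).
\end{equation}
Neither numerical constant in \eqref{eq:sharp} can be lowered. Take a state $x$,
together with $k$ absorbing states of reward $1$ and $k$ absorbing states of reward
$0$. Let $f$ be the identity, so that $|\cC|=2k+1$. At $x$, action $+$ moves to each
reward-$1$ state with probability $\ep$, and action $-$ moves to each reward-$0$
state with probability $\ep$. Otherwise the process stays at $x$. The learned model
exchanges these two transition laws and is exact at the absorbing states. Set
\[
b=\frac{\gamma k\ep}{2(1-\gamma)},\qquad
\hat r(x,\pm)=\tfrac12\pm b,\qquad r(x,\pm)=\tfrac12\pm(b+\er),
\]
with errors small enough that $k\ep\le1$ and $b+\er\le1/2$. Then $\spn(\hat r)=1$.

The two actions tie in the learned model, since
$Q(x,+)-Q(x,-)=2b-\gamma k\ep/(1-\gamma)=0$. So $\pi_\Theta$ may always play $-$.
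Compared with always playing $+$, it loses at $x$ exactly
\[
\frac{1}{1-\gamma+\gamma k\ep}
\left(2\er+\frac{\gamma\ep(|\cC|-1)}{1-\gamma}\right).
\]
The ratio of this loss to the bound \eqref{eq:sharp} tends to $1$ as $k\to\infty$
and $k\ep\to0$.

\subsection{Ablation Study}
For the averaged model, the quantization term cannot be deleted from
\eqref{eq:target} for all $\gamma$. Let $\gamma=0$, and take two actions and two
states $s,x$ with the same code. Set $r(s,\cdot)=(1,0)$,
$r(x,\cdot)=(\frac12,\frac12)$, $\hat r=(\frac34,\frac14)$ and $w(x)=1$. The actions
tie in the averaged model, and choosing the second loses $1$ at $s$. Without its
quantization term, the bound would be $2\er=\frac12$. Some link between $\kappa$ and
the actual cells, such as \eqref{eq:omega}, is therefore necessary for this model.

\section{Related Work}
\subsection{Approximate State Abstraction}
Loss bounds for aggregated dynamic programs go back at least to \citet{whitt1978}.
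Later versions cover approximate homomorphisms \citep{ravindran2004}, several
notions of state similarity \citep{abel2016} and approximate bisimulation
\citep{jiang2018}. A recent treatment is that of \citet{zhang2026}. The bounds of
Ravindran and Barto, Jiang, and Zhang measure transition error after summing over
each cell. Under that hypothesis, the powers of $1-\gamma$ in \eqref{eq:main} and
the absence of a quantization term are already known. Our addition is the direct
treatment of the pointwise error $\ep$.

\subsection{Simulation Lemmas and Bellman Residuals}
The telescoping step is not new. It is the argument of \citet[Theorem~2]{xie2020},
which refines a bound of \citet{williams1993}, and the same identity underlies
potential-based reward shaping \citep{ng1999}. We reprove it for completeness.
Working with spans is also classical \citep{puterman1994}. The slack is a relative
of Doeblin's minorization, and of the overlap argument with which
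\citet{lobel2024} sharpen the simulation lemma of \citet{kearns2002}. Those
arguments subtract a nonnegative common part from two distributions. We subtract
the signed vector $\hat\cP-\ep$, so that the correction is the same at every state
and action and drops out of the span.

\section{Conclusion}
The CSA value bound follows from the nonnegativity and fixed mass of the transition
slack, together with one telescoping sum. The argument covers both the learned and
the averaged abstract model, and it improves the bound for each. Like the original
analysis, it concerns an optimal policy of the abstract MDP. It does not address
whether a trained Decision Transformer finds such a policy.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
Run any policy $\pi$ in the true MDP from $s_0=s$, and write $c_t=f(s_t)$. All
functions involved are bounded, so the sums below converge absolutely. Since
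$Q(c_t,a_t)\le U(c_t)$ and the terms in $U$ then telescope,
\[
\E_\pi\sum_{t\ge0}\gamma^t\xi(s_t,a_t)
=\E_\pi\sum_{t\ge0}\gamma^t\bigl[r(s_t,a_t)+\gamma U(c_{t+1})-Q(c_t,a_t)\bigr]
\ge V_\pi(s)-U(f(s)).
\]
For $\pi_\Theta$ this is an equality. Subtracting it gives
\begin{equation}\label{eq:loss}
V_\pi(s)-V_{\pi_\Theta}(s)\le\frac{\spn(\xi)}{1-\gamma}.
\end{equation}
By \eqref{eq:slack}, every value of $\mu U$ is $\ep|\cC|$ times an average of values
of $U$. In turn, $U$ is an expected discounted sum of values of $\tilde r$. Hence
\begin{equation}\label{eq:muU}
\spn(\mu U)\le\ep|\cC|\spn(U)\le\frac{\ep|\cC|\spn(\tilde r)}{1-\gamma}.
\end{equation}

\noindent\textbf{Bounding the residual of the learned model.}
By the definition of $\mu$,
\[
\xi(s,a)=
\underbrace{r(s,a)-\hat r(f(s),a)}_{\text{span at most }2\er}
+\gamma\,\mu U(s,a)
-\underbrace{\gamma\ep\textstyle\sum_cU(c)}_{\text{constant}} .
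\]
So \eqref{eq:loss} and \eqref{eq:muU} give \eqref{eq:sharp}. If $\er\le1/2$, then
$\spn(\hat r)\le1+2\er\le2$, and \eqref{eq:main} follows. If $\er>1/2$, then
\eqref{eq:main} holds because all true values lie in $[0,1/(1-\gamma)]$.

\medskip
\noindent\textbf{Bounding the residual of the averaged model.}
The difference $\bar\cP-\mu$ depends on the state only through its code, so
\[
\xi(s,a)=\sum_{x:f(x)=f(s)}w(x)
\Bigl[r(s,a)-r(x,a)+\gamma\bigl(\mu U(s,a)-\mu U(x,a)\bigr)\Bigr].
\]
Here $\spn(\tilde r)\le1$, so \eqref{eq:muU} gives
$|\xi|\le\omega+\gamma\ep|\cC|/(1-\gamma)$. Then \eqref{eq:loss} gives
\eqref{eq:main} with $\omega$ in place of $\er$.

\medskip
To obtain \eqref{eq:target}, take $\pi=\pi^*$ and use $1-\gamma\le1$, together with
\eqref{eq:omega} for the averaged model.
\end{proof}

\subsection{The Covering Constant}
Theorem~\ref{th:main} applies to whichever codebook is given, so it needs no
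existence result for codebooks. For completeness, a grid shows that one constant
$\kappa'$ can serve for codebooks of every size. Embeddings of diameter $D$ lie in a
cube of side $D$. Given $N\ge1$, cut this cube into $m^d$ equal subcubes, where
$m=\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$, and code each state by the center of its
subcube. Then $|\cC|\le N$ and
\[
\|\mathbf e_s-\mathbf c_{f(s)}\|\le\frac{\sqrt d\,D}{2m}
\le\sqrt d\,D\,|\cC|^{-1/d}.
\]
Thus $\kappa'=\sqrt d\,D\,I^{-\frac{d+2}{2d}}$ works for every $N$.

Lemma~1 of \citet{gao2025} asserts a constant depending only on $d$, $D$ and the
minimum of $p$ on its support, but further dependence on $p$ is unavoidable. Take
$d=1$, with density $1$ on $[0,t]$ and $(1-t)/t$ on $[1-t,1]$, where $0<t<1/2$. These
three parameters stay fixed and $I\to0$ as $t\to0$, while a single code always has
covering radius at least $1/2$.

\end{document}
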